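# A short proof of the turnpike equivalence theorem in nonlinear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulation error minimization (SEM) for discrete-time nonlinear state-space models with a fixed initial state. Schiller and Müller showed that, under cost reachability, three properties of this problem are equivalent: cumulative output turnpike, coercivity of the value function, and strict dissipativity along optimal solutions. We give a shorter proof under the same assumptions. A single summation, together with its equality case, eliminates the storage function. Each property then states that the same cumulative output discrepancy is bounded, up to a bounded term and an increasing, unbounded change of scale. The argument also identifies the optimal constants, and a counterexample shows that the equivalence fails without cost reachability.

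**Keywords:** System identification, simulation error minimization, turnpike theory, dissipativity

## 1. Introduction

In simulation error minimization (SEM), a state-space model is fitted by comparing its simulated outputs with measured ones. The initial state of the simulation can be optimized along with the parameters, but it is cheaper to fix it in advance. One then needs to know how much this choice changes the optimal outputs. Turnpike properties answer this question by bounding the accumulated change independently of the length of the dataset [1, 2].

In optimal control, turnpike behavior is closely tied to strict dissipativity; see [3] for discrete time and [4] for continuous time. A coercivity condition on the value function, implied by strict dissipativity, is used in [5]. For SEM, an output turnpike property was derived from a coercivity estimate in [2]. Schiller and Müller [1, Th. 1] then proved that, under cost reachability, the cumulative turnpike property, coercivity, and strict dissipativity are equivalent, even when optimal output sequences are not unique. Their proof, the only one of which we are aware, is a cycle of three lemmas.

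**Contributions.** In Section 3.2, we prove [1, Th. 1] in its original generality by one direct argument. We compute the smallest initial storage compatible with the dissipation inequality, after which the three properties visibly coincide. No auxiliary lemma is needed, no candidate storage function has to be verified, and no constants are passed between implications. Looking for the smallest storage function is Willems' idea of available storage [6], which is applied along optimal solutions in [4, Rem. 4]. The proof in [1] is already elementary, so our contribution is a reduction of the argument rather than a new technique; Remark 1 compares the two. In Section 3.3, we show that cost reachability cannot be omitted.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $[a,b]$ for an interval of integers, and $\|\cdot\|$ for the Euclidean norm. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero.

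## 2. Problem setting

This section recalls the setting of [1].

### 2.1. Preliminaries

The model is
$$
x^+=f(x,u;\theta),\qquad y=h(x,u;\theta), \tag{1}
$$
with continuous $f$ and $h$ and finite-dimensional state $x$, input $u$, output $y$, and parameter $\theta$. For each $N\in\mathbb N$, we are given data $(u_j^{\mathrm d},y_j^{\mathrm d})$, $j\in[0,N]$, with values in a fixed compact set. Let $y_j(x_0,\theta)$ be the output of (1) at time $j$ for the initial state $x_0$ and the data input.

### 2.2. System identification

The SEM cost is
$$
J(x_0,\theta):=\sum_{j=0}^N\beta_j\,l\big(y_j(x_0,\theta),y_j^{\mathrm d}\big)+r(\theta,\bar\theta), \tag{2}
$$
where $l\ge0$ is continuous, $r\ge0$ is lower semicontinuous, and $\bar\theta$ is fixed. The weights $\beta_j\ge0$ may depend on $N$. Their mean $M(N):=\frac1{N+1}\sum_{j=0}^N\beta_j$ is assumed positive for every $N$.

Let $\mathcal X_0,\Theta$ be compact and $\mathcal X,\mathcal Y$ closed. A pair $(x_0,\theta)\in\mathcal X_0\times\Theta$ is *feasible* if its trajectory satisfies $x_{j+1}\in\mathcal X$ and $y_j\in\mathcal Y$ for all $j\in[0,N]$. We assume that, for every $N$, each $x_0\in\mathcal X_0$ belongs to a feasible pair. Minimizing over feasible pairs with free or fixed initial state gives
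$$
V^*:=\min_{x_0,\theta}J(x_0,\theta),\qquad V'(\bar x):=\min_\theta J(\bar x,\theta),\quad \bar x\in\mathcal X_0. \tag{3}
$$
The sets of minimizers, $\mathcal S^*$ and $\mathcal S'(\bar x)$, are non-empty and compact. Since fixing the initial state shrinks the feasible set, $V'(\bar x)\ge V^*$.

## 3. Turnpike behavior, coercivity, and dissipativity

We state the three properties in Section 3.1, prove their equivalence in Section 3.2, and examine the reachability assumption in Section 3.3.

### 3.1. System-theoretic properties

All three properties quantify over the same objects. Let $\mathcal Z$ be the set of all tuples $z=(N,\bar x,\theta',x_0^*,\theta^*)$ such that $N\in\mathbb N$, $\bar x\in\mathcal X_0$, $\theta'\in\mathcal S'(\bar x)$, and $(x_0^*,\theta^*)$ minimizes
$$
\sum_{j=0}^N\beta_j\|y_j(\bar x,\theta')-y_j(x_0^*,\theta^*)\|
$$
over $\mathcal S^*$. For $z\in\mathcal Z$, put $y_j':=y_j(\bar x,\theta')$ and $y_j^*:=y_j(x_0^*,\theta^*)$. The output discrepancy and the supply rate are
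$$
d_j:=\|y_j'-y_j^*\|,\qquad
s_j:=\beta_j\big(l(y_j',y_j^{\mathrm d})-l(y_j^*,y_j^{\mathrm d})\big)+\frac{r(\theta',\bar\theta)-r(\theta^*,\bar\theta)}{N+1}.
$$
By (2) and (3),
$$
\sum_{j=0}^Ns_j=V'(\bar x)-V^*. \tag{4}
$$

The following are Definitions 1–3 of [1] in this notation.

**Definition 1 (Cumulative turnpike).** The SEM problem has the *cumulative turnpike property* if, for some $\alpha\in\mathcal K_\infty$ and $E>0$, every $z\in\mathcal Z$ satisfies
$$
\sum_{j=0}^N\alpha(d_j)\le E. \tag{5}
$$

**Definition 2 (Coercivity).** The value function is *coercive* if, for some $\alpha,\gamma\in\mathcal K_\infty$ and $C_{\mathrm c}\ge0$, every $z\in\mathcal Z$ satisfies
$$
V'(\bar x)\ge V^*+M(N)\Big(\gamma\Big(\sum_{j=0}^N\alpha(d_j)\Big)-C_{\mathrm c}\Big). \tag{6}
$$

**Definition 3 (Strict dissipativity).** The SEM problem is *strictly dissipative* if, for some $\alpha\in\mathcal K_\infty$ and $E_\lambda>0$, there are real storage values $\lambda_0(z),\dots,\lambda_{N+1}(z)$ for every $z\in\mathcal Z$ such that $\lambda_0\le M(N)E_\lambda$, $\lambda_{N+1}=0$, and
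$$
\lambda_{j+1}-\lambda_j\le s_j-M(N)\alpha(d_j),\qquad j\in[0,N]. \tag{7}
$$

In [1], the storage for a given $N$ is a function on $[0,N+1]\times(\mathcal X_0\times\Theta)^2$. No regularity is required, and conditions are imposed only at arguments coming from $\mathcal Z$. Extending the values above by zero therefore shows that the two formulations agree.

### 3.2. Equivalent characterizations

The only further hypothesis is [1, Ass. 1].

**Assumption 1 (Cost reachability).** For some $E_{\mathrm r}\ge0$, we have $V'(\bar x)-V^*\le M(N)E_{\mathrm r}$ for all $N\in\mathbb N$ and $\bar x\in\mathcal X_0$.

**Theorem 1** (Schiller and Müller [1, Th. 1]). *Under Assumption 1, each of the following implies the other two:*

*a) the SEM problem has the cumulative turnpike property;*

*b) its value function is coercive;*

*c) it is strictly dissipative.*

**Proof.** Fix $\alpha,\gamma\in\mathcal K_\infty$ and define two functions on $\mathcal Z$,
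$$
A:=\sum_{j=0}^N\alpha(d_j),\qquad G:=\frac{V'(\bar x)-V^*}{M(N)}.
$$
If $\lambda_{N+1}=0$, adding the inequalities (7) and using (4) gives
$$
\lambda_0/M(N)\ge A-G. \tag{8}
$$
Equality is attained when each inequality in (7) is taken as an equation, which defines $\lambda_N,\dots,\lambda_0$ in turn. Thus $A-G$ is the smallest possible value of $\lambda_0/M(N)$. Consequently, a), b), and c) hold with the given $\alpha$ and $\gamma$ if and only if, respectively,
$$
A,\qquad \gamma(A)-G,\qquad A-G \tag{9}
$$
is bounded above on $\mathcal Z$.

Optimality and Assumption 1 give $0\le G\le E_{\mathrm r}$, so subtracting $G$ does not affect boundedness. Neither does applying $\gamma$, which is increasing and unbounded. The three conditions therefore coincide for every choice of $\alpha$ and $\gamma$. ∎

**Remark 1 (Comparison with the original proof).** Appendix A of [1] proves b) ⇒ a) ⇒ c) ⇒ b). Its first lemma inverts $\gamma$ to obtain a turnpike constant. The second proposes a storage function in closed form, verifies (7) by an index shift, and evaluates the function at both endpoints. The third sums (7) in a separate calculation.

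The proof above keeps only that summation and uses it in both directions. The dissipation inequality and the terminal condition hold by construction, and the initial value is the equality case of (8). The storage function itself is not new: unrolling the recursion recovers the candidate in [1, Lem. 2], although the proof never needs that formula.

**Remark 2 (Optimal constants).** The reduction to (9) does not use Assumption 1. For given $\alpha$ and $\gamma$, the admissible constants $E$, $C_{\mathrm c}$, and $E_\lambda$ are exactly the upper bounds of the three functions in (9), subject to the sign conditions in the definitions. In particular, even without Assumption 1, strict dissipativity is the same property as coercivity with $\gamma(s)=s$. Under Assumption 1, any $\alpha$ that works for one property works for all three, and coercivity then holds for every $\gamma\in\mathcal K_\infty$ with a suitable $C_{\mathrm c}$.

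### 3.3. On the role of cost reachability

Since $G\ge0$, the implications a) ⇒ c) ⇒ b) follow from (9) without Assumption 1, as they do in [1]. Neither can be reversed in general.

**Counterexample 1 (No equivalence without reachability).** Take the scalar model $x^+=x$, $y=x$, with $\mathcal X_0=\{0,1\}$, $\Theta=\{0\}$, and $\mathcal X=\mathcal Y=\mathbb R$. Let $\beta_j=1$, $r\equiv0$, $l(y,y^{\mathrm d})=(y-y^{\mathrm d})^2$, and $y_j^{\mathrm d}=(1-c_j)/2$.

i) If $c_j=1$, the problem is strictly dissipative but lacks the cumulative turnpike property.

ii) If $c_j=1/(j+1)$, the value function is coercive but the problem is not strictly dissipative.

**Proof.** Here $M(N)=1$ and $J(1,0)-J(0,0)=\sum_{j=0}^Nc_j>0$, so $\mathcal S^*=\{(0,0)\}$. For $\bar x=0$, we have $A=G=0$. For $\bar x=1$,
$$
A=(N+1)\alpha(1),\qquad G=\sum_{j=0}^Nc_j.
$$
We apply (9). In case i), $A$ is unbounded for every $\alpha\in\mathcal K_\infty$, whereas $A-G=0$ for $\alpha(s)=s$.

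In case ii), $\ln(N+2)\le G\le1+\ln(N+1)$ for $\bar x=1$. Hence $A-G$ is unbounded above for every $\alpha\in\mathcal K_\infty$, whereas $\gamma(A)-G\le0$ for $\alpha(s)=s$ and $\gamma(s)=\ln(1+s)$. ∎

## 4. Conclusion

For the SEM problem of [1], the cumulative turnpike property, coercivity, and strict dissipativity are upper bounds on $A$, $\gamma(A)-G$, and $A-G$, respectively. Cost reachability makes $G$ bounded, which proves their equivalence. The elimination of the storage function relies on its being allowed to depend on the horizon and on the optimal solutions being compared. We make no claim about stronger notions of dissipativity in which the storage depends on the current state alone.
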